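# A Short Proof that Winnow Tracks Linear-threshold Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Mesterharm's (2003) mistake bound for Winnow on shifting linear-threshold concepts, with the same algorithm, parameters and constants. The proof rests on two observations. First, the part of a weight that lies above the minimum weight is demoted at least as fast as an ordinary Winnow weight, so the minimum needs no case analysis. Second, a suitably balanced potential has the same guaranteed gain on both kinds of mistake, so promotions and demotions never have to be counted separately. Truncating the potential also removes the dependence on the smallest positive attribute value, without preprocessing the instances.

**Keywords:** Winnow, Concept Tracking, Potential Functions

## 1. Introduction

This paper simplifies the proof that Winnow can follow a linear-threshold function whose weights change over time.

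The setting is on-line learning (Littlestone, 1988). On each trial the learner sees a point of $[0,1]^n$, guesses its binary label, and is then told the answer. Winnow guesses by comparing a weighted sum with a threshold, and it rescales its weights after each wrong guess. The tracking version also keeps every weight at or above a floor $\varepsilon$.

Mesterharm (2003) bounded the mistakes of this algorithm in terms of the movement of the target and the total noise. His proof, the simplest we know of for this theorem, uses six lemmas. He derives one inequality between the numbers of promotions and demotions from the sum of the weights, derives another from their logarithms, and solves the resulting system. He leaves open how this argument relates to potential functions. We show that one potential, built from the same two quantities, gives the whole theorem directly. We keep from his proof the ceiling on the weights and the standard convexity bounds on $\alpha^{\pm x}$, and we prove both here.

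Our potential is a reweighting of the unnormalized relative entropy used for Winnow by Littlestone (1989), with the terms that involve only the target left out. Auer and Warmuth (1998) used that entropy with a weight floor to track disjunctions, and we follow them in accounting separately for updates and target shifts. Herbster and Warmuth (2001) treat such floors as projections, for targets that lie in the constrained set. Cesa-Bianchi et al. (2012) give a short analysis of normalized weights using the same one-sided measure of target movement. These results concern other concept classes, losses or algorithms, and our proof invokes none of them.

Section 2 states the problem and the bound, and Section 3 contains the entire proof. Section 4 compares it with the original and extends it to arbitrarily small attribute values. Section 5 concludes.

## 2. Problem Statement and Solution

The algorithm and the definitions in this section are those of Mesterharm (2003).

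### 2.1 Algorithm

The parameters are a multiplier $\alpha>1$ and a floor $\varepsilon>0$. The weight vector $W^t=(w_1^t,\dots,w_n^t)$ starts at $W^1=(\varepsilon,\dots,\varepsilon)$. Each trial $t=1,\dots,T$ runs as follows.

- **Instance.** Receive $X^t=(x_1^t,\dots,x_n^t)\in[0,1]^n$.
- **Prediction.** Predict 1 if $W^t\cdot X^t\ge1$, and 0 otherwise.
- **Update.** Receive the label $y^t\in\{0,1\}$. If the prediction was right, keep the weights. Otherwise set, for every $i$,

$$
w_i^{t+1}=\begin{cases}\alpha^{x_i^t}w_i^t & \text{if } y^t=1\quad\text{(promotion)},\\[2pt] \max(\varepsilon,\ \alpha^{-x_i^t}w_i^t)&\text{if } y^t=0\quad\text{(demotion)}.\end{cases}
$$

### 2.2 Concept

A concept sequence $C$ assigns to each trial a vector $U^t=(u_1^t,\dots,u_n^t)$ of nonnegative target weights and a margin $\delta^t\in(0,1]$. The noise on trial $t$ is the amount by which the target misses its margin:

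$$
\aleph^t=\begin{cases}\max(0,\ 1+\delta^t-U^t\cdot X^t)&\text{if } y^t=1,\\[2pt] \max(0,\ U^t\cdot X^t-1+\delta^t)&\text{if } y^t=0.\end{cases}
$$

### 2.3 Mistake-bound

Put $U^{T+1}=0$. The bound involves the following quantities.

- $\lambda\ge\max_t\|X^t\|_1$.
- $\zeta$ is the smallest positive attribute value that occurs, so $0<\zeta\le\min(1,\lambda)$.
- $H(C)=\sum_{t=1}^T\sum_{i=1}^n\max(0,\,u_i^t-u_i^{t+1})$.
- $0<\delta\le\min_t\delta^t$.
- $N=\sum_{t=1}^T\aleph^t$.

**Theorem 1 (Mesterharm, 2003)** *Let $\alpha=1+\delta$ and $\varepsilon=\frac{\delta}{50\lambda}$. For any concept sequence $C$, the number $M$ of mistakes satisfies*

$$
M\le\frac{H(C)(2.05+\delta)\left(\zeta\delta+\ln\frac{\lambda}{\delta\zeta}+3.92\right)}{\delta^2}+\frac{(2.05+\delta)N}{\delta+\delta^2},
$$

*and the inequality is strict unless $H(C)=N=0$.*

The original statement does not mention this exception. It is unavoidable, since the right side is then zero.

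## 3. Proof of Mistake-bound

Let $k=2.05$, and define the potential

$$
\Phi(U,W)=(k+\delta)\sum_{i=1}^n u_iz_i-\frac{k\alpha}{\delta}\sum_{i=1}^n(w_i-\varepsilon),
\qquad\text{where } z_i=\log_\alpha\frac{w_i}{\varepsilon}.
$$

All weights are at least $\varepsilon$ at all times. Within a single trial we omit the index $t$, mark updated weights with a prime, and write $\Delta$ for the change caused by the update. The first lemma shows that every mistake makes progress, up to the noise.

**Lemma 2** *On any mistake, with the target held fixed, $\Delta\Phi>\alpha\delta-(k+\delta)\aleph$.*

**Proof** For $x\in[0,1]$ we have $\alpha^x\le1+\delta x$ and $\alpha^{-x}\le1-\delta x/\alpha$, because the left sides are convex and equality holds at both endpoints.

On a promotion, $\Delta z_i=x_i$ and $\Delta w_i\le\delta w_ix_i$. Since $W\cdot X<1$ and $U\cdot X\ge\alpha-\aleph$,

$$
\Delta\Phi>(k+\delta)(\alpha-\aleph)-k\alpha=\alpha\delta-(k+\delta)\aleph .
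$$

On a demotion, $\Delta z_i\ge-x_i$ and

$$
w_i'-\varepsilon=\max(0,\ \alpha^{-x_i}w_i-\varepsilon)\le\alpha^{-x_i}(w_i-\varepsilon), \tag{1}
$$

so $\Delta w_i\le-(\delta/\alpha)(w_i-\varepsilon)x_i$. Since $\sum_i(w_i-\varepsilon)x_i\ge1-\varepsilon\lambda=1-\delta/50$ and $U\cdot X\le1-\delta+\aleph$,

$$
\Delta\Phi\ge-(k+\delta)(1-\delta+\aleph)+k(1-\delta/50)=\alpha\delta-(k+\delta)\aleph+(0.98k-2)\delta .
$$

The last term is positive because $0.98k=2.009$. ■

The second lemma limits how much potential a shift of the target can remove. Let $L=\zeta\delta+\ln\frac1{\varepsilon\zeta}$, which is positive because $\varepsilon\zeta\le\varepsilon\lambda<1$.

**Lemma 3** *At all times, $0\le z_i\le\alpha L/\delta$.*

**Proof** We have $\delta/\alpha\le\ln\alpha\le\delta$, so it is enough to show that $\ln(w_i/\varepsilon)\le L$. This holds initially. The weight $w_i$ grows only on a promotion with $x_i\ge\zeta$, and then $w_ix_i\le W\cdot X<1$. As $\delta x-\ln x$ is decreasing on $(0,1]$,

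$$
\ln w_i'<\delta x_i-\ln x_i\le\delta\zeta-\ln\zeta=L+\ln\varepsilon .\qquad\blacksquare
$$

**Proof of Theorem 1** The potential starts at $\Phi(U^1,W^1)=0$ and ends at $\Phi(0,W^{T+1})\le0$. On each trial, first update the weights and then replace $U^t$ by $U^{t+1}$. Lemma 2 covers the updates. Each replacement adds $(k+\delta)\sum_i(u_i^{t+1}-u_i^t)z_i^{t+1}$, so by Lemma 3 the replacements together remove at most $(k+\delta)H(C)\alpha L/\delta$. Therefore

$$
0\ \ge\ \alpha\delta M-(k+\delta)N-(k+\delta)H(C)\frac{\alpha L}{\delta}. \tag{2}
$$

Dividing by $\alpha\delta$ gives the stated bound, since $L=\zeta\delta+\ln\frac{\lambda}{\delta\zeta}+\ln50$ and $\ln 50<3.92$.

If $M>0$, Lemma 2 makes the inequality strict. If $M=0$, it is strict whenever the bound is positive, that is, unless $H(C)=N=0$. ■

## 4. Analyzing the Mistake-bound

Nothing in this section is needed for Theorem 1.

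### 4.1 Advantages of the Proof

Three parts of the original argument have disappeared.

- **The analysis of the floor.** Mesterharm's Lemmas 3 and 4 divide the attributes into those that reach the floor and those that do not, estimate each group, and treat separately the case where the second group is empty. Inequality (1) holds for every attribute and replaces all of this.
- **The comparison of demotions with promotions.** His Lemma 5 bounds one count by the other, and his final proof substitutes this bound twice. Here the only count is $M$, and the theorem is (2) divided by $\alpha\delta$.
- **The classification of noisy trials.** His Lemma 7 sorts the mistakes into four classes. Here the noise is charged on the trial where it occurs.

The proof also explains the constants. For every $k>0$, the two coefficients of $\Phi$ give a guaranteed gain of $\alpha\delta$ on a noise-free promotion. The estimate for demotions matches this once $k(1-\varepsilon\lambda/\delta)\ge2$. For the given floor this means $k\ge2/0.98$, which rounds up to $2.05$.

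This balance matters. The usual entropy corresponds to the potential $\sum_i(u_i\ln w_i-w_i)$. At $\delta=1$, its guaranteed gain on a promotion is $(2-\aleph)\ln2-1$. That leads to a coefficient of at least $\ln2/(2\ln2-1)>1.79$ on $N$, while Theorem 1 requires $1.525$.

### 4.2 Small Attribute Values

The bound in Theorem 1 diverges as $\zeta\to0$. Mesterharm (2003, Section 4.2) offers two remedies. One has extra logarithmic factors in $H(C)$, and the other rounds small attributes before Winnow sees them. With a potential, we can leave the instances alone and truncate the logarithm in the analysis.

**Theorem 4** *Let $u_{\max}=\max_{i,t}u_i^t$, and suppose that $0<\tau\le\min(1,\lambda)$ and $\tau u_{\max}\le\delta/5$. With the parameters of Theorem 1, the number of mistakes is at most twice the bound of that theorem with $\tau$ in place of $\zeta$.*

**Proof** Let $L=\tau\delta+\ln\frac1{\varepsilon\tau}>0$, and define $\Phi$ using

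$$
z_i=\min\left(\log_\alpha\frac{w_i}{\varepsilon},\ \frac{\alpha L}{\delta}\right).
$$

The conclusion of Lemma 3 now holds by definition. Demotions still have $\Delta z_i\ge-x_i$, so their analysis is unchanged. We claim that on a promotion

$$
\Delta z_i\ge x_i-\tau w_ix_i .
$$

If $w_i>1/\tau$, this follows from $\Delta z_i\ge0$. Otherwise let $s=\max(x_i,\tau)\in[\tau,1]$. Then $w_is\le1$, so $\ln w_i'\le\delta s-\ln s\le\delta\tau-\ln\tau=L+\ln\varepsilon$. The truncation therefore has no effect on this weight, and $\Delta z_i=x_i$.

By the claim, the estimate of Lemma 2 for a promotion is reduced by at most

$$
(k+\delta)\,\tau u_{\max}\,W\cdot X\le(k+\delta)\delta/5\le\alpha\delta/2 .
$$

Hence (2) holds with $M/2$ in place of $M$. ■

Let $v=\max_t\|U^t\|_1$. If some positive instance is free of noise, then $v>1$ and $v\lambda>1$, so we may take $\tau=\delta/(5v)$. This gives

$$
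M=O\!\left(\frac{H(C)\ln(v\lambda/\delta)}{\delta^2}+\frac N\delta\right).
$$

Mesterharm's Corollary 8 reaches this order by a transformation of the instances that depends on $v$. Theorem 4 shows that the unmodified algorithm already achieves it, without knowing $v$.

## 5. Conclusions

The tracking bound for Winnow follows, with its original constants, from one estimate for a mistake, a ceiling on the weights, and a telescoping sum. Measuring each weight from the floor removes the case analysis, and balancing the potential removes the separate counts of promotions and demotions. The same potential shows that small attribute values need no preprocessing to obtain a bound independent of $\zeta$.
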